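# DROP OR FOLD: EXACT LOSSY WORLD MODELS OF CORRELATED OR LINEARLY COUPLED DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joint-Embedding Predictive Architectures (JEPAs) are meant to discard information, yet guarantees that they recover physical factors typically assume a Gaussian world or an invertible encoder. We ask what follows from self-prediction alone. Call an encoder ***exact*** if its present value predicts the law of its future value as well as the whole observation does. We classify the measurable exact encoders of two families of diffusions with additive noise and confining real-analytic drifts. In the first, the factors are uncoupled, and their noises may be correlated if the drifts are non-oscillating. In the second, the noises are independent and linear or superlinear factors are linearly coupled, with no direct link between two linear factors. If no two linear factors share a rate, an exact encoder can do only two things, up to relabelling its output. It can ***drop*** factors that do not drive the remaining ones, and it can ***fold*** the rest by a finite group of signed permutations. In the first family the condition on rates is also necessary. Under the same hypotheses, every nonconstant locally Lipschitz exact coordinate is a function of a single factor. The classification is stable under small prediction error, although we obtain no rate.

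## 1 INTRODUCTION

A JEPA predicts the future of its own representation (LeCun, 2022), and may ignore whatever that representation omits. Klindt et al. (2026) showed that in an isotropic Gaussian world such a model recovers the state up to a rotation. Anonymous (2027) called this ambiguity the *rotation barrier* and removed it with AP-JEPA, in which each coordinate predicts only itself. The penalty for this restriction, the *cross-talk*, aligns coordinates with independent Gaussian factors of distinct timescales. Their guarantee for arbitrary distinct timescales requires an encoder that preserves all information and makes consecutive representations jointly Gaussian.

This leaves open how much of the recovery is due to self-prediction. Physical factors are seldom Gaussian or independent, similar parts move at similar rates, and useful encoders are lossy. Could a coordinate blend several such factors and still predict itself? More generally, which lossy summaries of a world are world models in their own right?

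Linear least-squares prediction cannot settle this, because the product $z_1z_2$ of two independent Gaussian factors predicts its own mean optimally. It does not predict its own variance, however. We therefore measure cross-talk on distributions. For a state process $Z_t$ and an encoder $h$, put

$$\mathcal X_t(h)=I\big(h(Z_t);\,Z_0\mid h(Z_0)\big).\tag{1}$$

This is the log-loss that an unrestricted predictor gives up by seeing only $h(Z_0)$. We determine its zero set for the worlds of §3. These have analytic confining drifts and additive noise, and their factors may depend on each other through the noise or through linear coupling.

Our contributions, for these worlds and when no two linear factors share a rate, are:

- **A complete classification.** Every measurable encoder without cross-talk keeps a self-contained set of factors modulo a finite symmetry group (Theorem 1). For uncoupled factors this fails exactly when two Gaussian factors share a rate, so the rotation barrier is the only obstruction.
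- **Recovery one coordinate at a time.** A nonconstant locally Lipschitz coordinate without cross-talk depends on one factor (Theorem 2). This needs no information preservation and no target distribution, and nonlinear factors may have identical dynamics.
- **Stability.** Small cross-talk places a measurable encoder close to one of finitely many exact ones (Theorem 3).

A single lag suffices in reversible worlds, including that of Anonymous (2027). Otherwise the exact statements use lags that accumulate at zero. All results concern the population quantity (1), not the least-squares loss of AP-JEPA.

## 2 RELATED WORK

**Identifiability of JEPAs.** Klindt et al. (2026) and Zhang et al. (2026) recover Gaussian states up to rotation, under spectral conditions and the Gaussian target of SIGReg (Balestriero & LeCun, 2025). Zheng et al. (2026) fix the rotation through sparsity of the observation map. Mikulasch & Zenke (2026) obtain affine recovery with an invertible encoder. Closest to us is Anonymous (2027), from whom we take the idea of cross-talk and the role of tied Gaussian rates. These works describe optima that retain the full state. We describe every self-predictive encoder, however little it retains.

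**Temporal source separation.** Nonlinear ICA identifies independent time series among smooth invertible demixings (Hyvärinen & Morioka, 2017; Hälvä et al., 2021; Schell & Oberhauser, 2023). Yao et al. (2022) allow interactions but keep invertibility and conditionally independent innovations. We assume more about the form of the dynamics. In return, Theorem 1 assumes only measurability of the encoder and allows correlated innovations.

**Lumping and Riemannian geometry.** Exactness is Dynkin's (1965) criterion for a function of a Markov process. It is also the transition condition of bisimulation (Givan et al., 2003), and (1) is the measure of informational closure of Pfante et al. (2014). Smooth projections of diffusions are known to be tied to Riemannian submersions (Liao, 1989). Mendes & Radeschi (2020) relate polynomial algebras closed under the Laplacian to equidistant decompositions of spheres. We borrow two ideas from this geometry: focal points determine mean curvature (Alexandrino & Radeschi, 2015), and the soul construction of Cheeger & Gromoll (1972) produces an affine leaf (Gromoll & Walschap, 2001; Boltner, 2007). We prove the versions we need. The new part is to show that the drift excludes all curved, helical and periodic decompositions that the geometry permits.

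## 3 PRELIMINARIES

The state $z\in\mathbb R^n$ is observed through an injective measurable map. We therefore treat an encoder as a measurable function $h$ of the state, with values in any $\mathbb R^d$.

**Dynamics.** The factors follow

$$dZ_i=b_i(Z)\,dt+\sqrt2\,dB_i,\qquad b_i(z)=\beta_i(z_i)+\sum_{j\ne i}J_{ij}z_j.\tag{2}$$

Each $\beta_i$ is real-analytic on $\mathbb R$, and $B$ is a Brownian motion with covariance $\Sigma\succ0$, where $\Sigma_{ii}=1$. Factor $i$ is *linear*, with *rate* $\mu_i=-\beta_i'$, if $\beta_i$ is affine. A *tie* is a pair of linear factors with equal rates. A *world* is a system (2) of one of the following two kinds.

- **Uncoupled.** $J=0$, and $\beta_i(s)\to\mp\infty$ as $s\to\pm\infty$. If $\Sigma\ne I$, the drifts are also *non-oscillating*: for some $k$, every function $s\mapsto\sum_i a_i\beta_i(p_is+q_i)$ is piecewise monotone with at most $k$ pieces.
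- **Coupled.** $\Sigma=I$. Each factor is either linear with positive rate or satisfies $\beta_i(s)/s\to-\infty$ as $|s|\to\infty$. Moreover $J_{ij}=0$ whenever $i$ and $j$ are both linear.

Polynomials are non-oscillating. So are finite networks with tanh, sigmoid or softplus units, by o-minimality of the real exponential field (Wilkie, 1996; van den Dries, 1998). After rescaling, the setting of Anonymous (2027) is $\beta_i(s)=-\mu_is$, $J=0$, $\Sigma=I$, with $\rho_i=e^{-\mu_it}$.

Every world has a unique stationary law $\pi$, equivalent to Lebesgue measure, and we take $Z_0\sim\pi$. Write $P_t\varphi(z)=\mathbb E[\varphi(Z_t)\mid Z_0=z]$.

**Exact encoders.** The information in $h$ is its σ-field $\sigma(h)$, taken modulo null sets. A σ-field $\mathcal B$ is *exact* if $P_tL^2(\mathcal B)\subseteq L^2(\mathcal B)$ for all $t>0$, and $h$ is exact if $\sigma(h)$ is.

A sequence of positive lags $t_1,t_2,\dots$ is *sufficient* if $\inf_j t_j=0$. When $\Sigma=I$ and $J$ is symmetric, the world is reversible, and we call every sequence sufficient, including a constant one. An encoder is exact if and only if its cross-talk vanishes along a sufficient sequence (Lemma 1).

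## 4 EXACT WORLD MODELS

### 4.1 DROPPING AND FOLDING

A set $S$ of factors is *closed* if $J_{ij}=0$ for all $i\in S$ and $j\notin S$. Then $Z_S$ is itself a diffusion, with drift $b_S$ and noise covariance $\Sigma_S$. A *symmetry* of $S$ is a map $\theta(z_S)=Qz_S+a$, with $Q$ a signed permutation matrix, such that

$$Q\Sigma_SQ^\top=\Sigma_S,\qquad b_S\circ\theta=Qb_S.$$

Symmetries preserve the stationary law of $Z_S$, so none is a nontrivial translation. Hence there are at most $2^{|S|}|S|!$ of them. For a group $G$ of symmetries, let $\mathcal B_{S,G}$ be generated by the $G$-invariant functions of $z_S$.

**Theorem 1 (Drop or fold).** *In a world without ties, the exact σ-fields are precisely the $\mathcal B_{S,G}$, where $S$ is closed and $G$ is a group of symmetries of $S$. In particular there are finitely many. An uncoupled world with a tie has infinitely many.*

The proof (Appendices A.2–A.7) first shows that the level sets of an exact encoder, suitably modified on a null set, are equidistant in the metric of the noise. They are arranged around an affine axis, whose directions turn out to be the dropped factors. Dilating about the axis separates the drift into its Taylor terms. The flow of a nonlinear term escapes to infinity at a time that the encoder must retain, and near a coordinate axis this time reveals a single factor. Linear factors are then separated by their rates.

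### 4.2 ONE FACTOR PER COORDINATE

An anisotropic predictor asks each coordinate to predict itself. A measurable scalar can encode several factors by interleaving their digits, so some further condition is needed. Either of two mild ones is enough.

**Theorem 2 (Coordinate recovery).** *Consider a world without ties.*

*(a) Let $h:\mathbb R^n\to\mathbb R$ be exact, nonconstant and locally Lipschitz. Then $h(z)=\tau(z_i)$ or $h(z)=\tau(|z_i-a|)$, where $\tau$ is strictly monotone and $\{i\}$ is closed. The second form requires $\beta_i$ to be odd about $a$, and cannot occur if $h(Z_0)$ is Gaussian.*

*(b) Let $h_1,\dots,h_n$ be measurable, exact and not a.s. constant. Suppose that for $j\neq l$, any two events of positive probability in $\sigma(h_j)$ and $\sigma(h_l)$ intersect with positive probability. Then, after a permutation, each $\sigma(h_i)$ is $\sigma(z_i)$ or $\sigma(|z_i-a_i|)$.*

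Part (a) certifies a single coordinate without reference to the others. The overlap condition in (b) holds whenever the representation has a positive density on $\mathbb R^n$, and it permits dependent coordinates.

### 4.3 APPROXIMATE SELF-PREDICTION

**Theorem 3 (Stability).** *Fix a world without ties, a sufficient sequence of lags, a finite set $\Phi\subset L^2(\pi)$ and $\varepsilon>0$. There are $k$ and $\eta>0$ with the following property. For every measurable $h$ with $\max_{j\le k}\mathcal X_{t_j}(h)\le\eta$, some pair $(S,G)$ as in Theorem 1 satisfies*

$$\big\|\mathbb E[\varphi\mid h]-\mathbb E[\varphi\mid\mathcal B_{S,G}]\big\|_{L^2(\pi)}\le\varepsilon\qquad\text{for all }\varphi\in\Phi.$$

The constants do not depend on the width or regularity of the encoder. They come from compactness and are not explicit.

## 5 EXAMPLES AND LIMITS

**Independent Gaussian factors.** With distinct rates the symmetries are sign flips, so $\mathbb E[z_i\mid\mathcal B_{S,G}]$ is $z_i$ or $0$ for centered factors. By Theorem 3, small cross-talk at one lag forces the best nonlinear readout of each factor to have $R^2$ near $0$ or near $1$.

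**Equal timescales.** Two uncoupled double wells, $\beta_1(s)=\beta_2(s)=s-s^3$, have the same lag correlations but are not a tie. No locally Lipschitz exact coordinate mixes them, for any $\Sigma\succ0$.

**Networks.** Couple superlinear factors in a chain $1\to2\to\dots\to n$, with $\beta_1$ not odd about any point. There are no nontrivial symmetries, so the exact σ-fields are those of the $n+1$ initial segments. A strongly connected coupled world without ties or symmetries has no nontrivial exact compression.

**Outside the two families.** Other state spaces and couplings create further barriers. The sum of two independent Brownian angles is exact whatever their speeds. So is the sum of two independent square-root diffusions on $(0,\infty)$ with the same rate and volatility. For the nonlinear coupling $b(z)=-(1+|z|^2)z$ with $\Sigma=I$, the radius is exact.

## 6 CONCLUSION

In the worlds studied here, and without ties, self-prediction leaves an encoder finitely many choices: which closed set of factors to keep, and which of its symmetries to ignore. An anti-collapse term is still needed to choose among them, since the constant encoder is exact. We have not treated coupling and correlated noise together, a single lag in non-reversible worlds, rates in Theorem 3, or optimization.

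## REFERENCES

M. Alexandrino and M. Radeschi. Isometries between leaf spaces. *Geom. Dedicata*, 174, 2015.

Anonymous. Breaking the rotation barrier in JEPA world models with anisotropic predictors. Submitted to ICLR, 2027. See also arXiv:2612.24874.

R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.

C. Boltner. *On the structure of equidistant foliations of Euclidean space*. PhD thesis, Augsburg, 2007.

J. Cheeger and D. Gromoll. On the structure of complete manifolds of nonnegative curvature. *Ann. Math.*, 96, 1972.

E. B. Dynkin. *Markov Processes*. Springer, 1965.

S. D. Eidelman. *Parabolic Systems*. North-Holland, 1969.

R. Givan, T. Dean, and M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artif. Intell.*, 147, 2003.

D. Gromoll and G. Walschap. The metric fibrations of Euclidean space. *J. Differential Geom.*, 57, 2001.

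H. Hälvä et al. Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*, 2021.

A. Hyvärinen and H. Morioka. Nonlinear ICA of temporally dependent stationary sources. *AISTATS*, 2017.

A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

R. Khasminskii. *Stochastic Stability of Differential Equations*. Springer, 2012.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

Y. LeCun. A path towards autonomous machine intelligence. OpenReview, 2022.

M. Liao. Factorization of diffusions on fibre bundles. *Trans. Amer. Math. Soc.*, 311, 1989.

R. Mendes and M. Radeschi. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *Geom. Funct. Anal.*, 30, 2020.

F. Mikulasch and F. Zenke. Understanding self-supervised learning via latent distribution matching. arXiv:2605.03517, 2026.

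O. Pfante, N. Bertschinger, E. Olbrich, N. Ay, and J. Jost. Comparison between different methods of level identification. *Adv. Complex Syst.*, 17, 2014.

A. Schell and H. Oberhauser. Nonlinear independent component analysis for discrete-time and continuous-time signals. *Ann. Statist.*, 51, 2023.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.

S. R. S. Varadhan. Diffusion processes in a small time interval. *Comm. Pure Appl. Math.*, 20, 1967.

A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.

W. Yao, G. Chen, and K. Zhang. Temporally disentangled representation learning. *NeurIPS*, 2022.

X. Zhang et al. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

Y. Zheng, D. Klindt, R. Balestriero, and B. Schölkopf. DSReg: Provably recovering individual world latents without reconstruction. arXiv:2610.09457, 2026.

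## A THEORETICAL RESULTS AND PROOFS

### A.1 SETTING, NOTATION, AND STANDARD FACTS

Give $E=\mathbb R^n$ the inner product $\langle u,v\rangle=u^\top\Sigma^{-1}v$. Norms, gradients, Hessians, the Laplacian $\Delta$ and the distance $d_F$ to a set $F$ all refer to it. The coordinate vectors $e_i$ need not be orthogonal. The generator of (2) is $L=\Delta+D$, where $Df=\langle b,\nabla f\rangle$. Write $\Gamma(f,g)=\langle\nabla f,\nabla g\rangle$, and $b'$ for the Jacobian of $b$. We use four standard facts.

**(S1)** In both families $\sum_iz_ib_i(z)\to-\infty$ as $|z|\to\infty$. Hence the process does not explode, has positive transition densities, and has a unique stationary law (Khasminskii, 2012). The semigroup is strongly continuous on $L^2(\pi)$. If $\Sigma=I$ and $J$ is symmetric, then $b$ is a gradient and $P_t$ is self-adjoint, nonnegative and injective.

**(S2)** For bounded Borel $f$ and $t>0$, the function $P_tf$ is real-analytic. This is spatial analyticity for parabolic equations with analytic coefficients (Eidelman, 1969). For bounded smooth $f$, $(P_tf-f)/t\to Lf$ pointwise.

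**(S3)** For nonempty open $U$, $-4t\log P_t1_U(x)\to d_U(x)^2$ as $t\to0$ (Varadhan, 1967). Stopping on a large ball reduces this to the case of bounded drift.

**(S4)** A Borel set that is a union of fibres of a Borel map $\mathbf f:E\to\mathbb R^{\mathbb N}$ lies in $\sigma(\mathbf f)$. This is Blackwell's theorem (Kechris, 1995, §14).

**Lemma 1 (Lags).** *The cross-talk $\mathcal X_t(h)$ vanishes if and only if $P_t$ preserves $L^2(\sigma(h))$. A σ-field whose $L^2$ space is preserved along a sufficient sequence of lags is exact.*

*Proof.* Both conditions in the first claim say that $h(Z_t)$ and $Z_0$ are conditionally independent given $h(Z_0)$. The lags preserving a closed subspace form a closed additive semigroup, which is $[0,\infty)$ if it has arbitrarily small positive elements. In the reversible case, $P_s=P_t^{s/t}$ is a norm limit of polynomials in $P_t$. □

### A.2 FROM A MEASURABLE ENCODER TO EQUIDISTANT LEAVES

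Throughout A.2–A.6, fix a world without ties and an exact σ-field $\mathcal B$, completed by the null sets. Let $A$ be the algebra of real-analytic $\mathcal B$-measurable functions on $E$.

Write $x\sim x'$ if $f(x)=f(x')$ for all $f\in A$. The equivalence classes are closed sets, called *leaves*. A function is *basic* if it is constant on leaves, and a set is *saturated* if it is a union of leaves.

**Lemma 2 (Equidistance).**

*(a) Up to null sets, $\mathcal B$ consists of the saturated Borel sets. The algebra $A$ consists of the analytic basic functions, and contains $P_tf$ for every bounded basic Borel $f$.*

*(b) $A$ is closed under $L$ and $\Gamma$.*

*(c) The distance to any nonempty saturated set is basic. Hence, if $x\sim x'$ and $p\in E$, there is $p'\sim p$ with $|x'-p'|\le|x-p|$.*

We refer to the last statement as *lifting*.

*Proof.* (a) Choose a sequence $\mathbf f=(f_j)$ that is dense in $A$ for locally uniform convergence. Its fibres are the leaves. If $f$ is bounded and $\mathcal B$-measurable, then $P_tf\in A$ by exactness and (S2), and $P_tf\to f$ in $L^2$. So $\mathcal B=\sigma(\mathbf f)$ up to null sets, and (S4) gives the claims.

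(b) Let $f\in A$ and let $\chi$ be smooth and bounded. Then $L\chi(f)$ is basic by (a) and (S2). Taking $\chi$ to be the identity near the value of $f$ on a given leaf shows that $Lf$ is basic. Finally, $2\Gamma(f,g)=L(fg)-fLg-gLf$.

(c) Let $F$ be the leaf of $p$. The sets

$$U_k=\Big\{\sum_j2^{-j}\min(1,|f_j-f_j(p)|)<1/k\Big\}$$

are open and saturated, so $d_{U_k}$ is basic by (a) and (S3). Compactness of closed balls gives $d_{U_k}\uparrow d_F$. For a general saturated set, take the infimum over its leaves. □

### A.3 SEPARATING NOISE FROM DRIFT

Let $\mathcal H_x=\{\nabla f(x):f\in A\}$, and call $x$ *regular* if $\dim\mathcal H_x$ is maximal. Gram determinants of gradients lie in $A$. The regular set is therefore open and saturated, and its complement is null.

**Lemma 3 (Straight lines).** *Let $f\in A$ and $X_s(x)=x+s\nabla f(x)$ for $s\in\mathbb R$.*

*(a) $g\circ X_s\in A$ for every $g\in A$, so $X_s$ preserves $\sim$.*

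*(b) $\Delta f\in A$ and $Df\in A$.*

*(c) If $x$ is regular, then $\nabla f(x)\in\mathcal H_{X_s(x)}$ for all $s$ outside a discrete set.*

*Proof.* Near $\{0\}\times E$, define an analytic function $u$ by

$$u(s,X_s(x))=f(x)+\tfrac s2|\nabla f(x)|^2.$$

Differentiating gives $\nabla u(s,X_s(x))=\nabla f(x)$ and $\partial_su=-\frac12\Gamma(u,u)$. By induction, all Taylor coefficients of $u$ in $s$ lie in $A$.

Let $g(s,x)$ be any analytic function near $\{0\}\times E$ whose Taylor coefficients in $s$ lie in $A$. Then

$$\frac d{ds}\,g(s,X_s(x))=\big(\partial_sg+\Gamma(u,g)\big)(s,X_s(x)),$$

and the function in parentheses has the same property. Thus all derivatives of $s\mapsto g(s,X_s(x))$ at $0$ are basic. For $x\sim x'$ and small $s$ it follows that

$$g(s,X_s(x))=g(s,X_s(x')).\tag{3}$$

(a) For $g\in A$, both sides of (3) are analytic on $\mathbb R$, so they agree for all $s$.

(b) Take $g=Lu$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $\nabla^2f(x)$, the left side of (3) is

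$$\sum_k\frac{\lambda_k}{1+s\lambda_k}+\big\langle b(X_s(x)),\nabla f(x)\big\rangle.$$

The second term is analytic on all of $\mathbb R$. The difference between the first terms at $x$ and $x'$ is a rational function that vanishes at infinity and can have only real poles. By (3) it continues analytically along $\mathbb R$, so it has no poles and is zero. At $s=0$ this gives $\Delta f(x)=\Delta f(x')$. Then $Df=Lf-\Delta f\in A$.

(c) Outside a discrete set of $s$, the point $X_s(x)$ is regular and the self-adjoint map $K=I+s\nabla^2f(x)$ is invertible. We have $\nabla(g\circ X_s)(x)=K\nabla g(X_s(x))$. Part (a) and a dimension count give $K\mathcal H_{X_s(x)}=\mathcal H_x$. It remains to note that $K\nabla f(x)=\nabla\big(f+\frac s2\Gamma(f,f)\big)(x)\in\mathcal H_x$. □

We will also use the following *flow principle*. Suppose an analytic vector field maps a family of analytic functions into itself. If two starting points agree on the family, then their trajectories agree on it for as long as both exist. Indeed, the values along the two trajectories are analytic in time and have the same Taylor series.

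### A.4 AN AFFINE AXIS

**Lemma 4 (Axis).** *There are a saturated affine subspace $C$ and $R<\infty$ such that every leaf in $C$ comes within distance $R$ of every point of $C$.*

*Proof.* Fix a leaf $F$ and a point $p\in F$, and let $K$ be the closed convex hull of $F$.

*The hull is saturated.* We claim that

$$d_K(x)=\lim_{\rho\to\infty}\Big(\max_{|q-x|\le\rho}d_F(q)-\rho\Big)_+.\tag{4}$$

Moving from $x$ directly away from $K$ shows that the lower limit is at least $d_K(x)$. Conversely, suppose that $d_F(q_\rho)\ge\rho+a$ with $a>0$ and $|q_\rho-x|\le\rho$, along a sequence $\rho\to\infty$. Then $|q_\rho-x|\to\infty$. Let $v$ be a limit of the directions of $q_\rho-x$. The half-space $\{\langle\cdot-x,v\rangle>-a\}$ misses $F$, so $d_K(x)\ge a$. This proves (4). Its right side is basic by lifting, so $K$ is saturated.

*The function $d_F$ is bounded on $K$.* Otherwise lifting gives $x_m\in K$ with $|x_m-p|=d_F(x_m)\to\infty$. For a limit direction $v$ of $x_m-p$, we have $p+v\in K$, while $\{\langle\cdot-p,v\rangle>0\}$ misses $F$. This is impossible.

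Thus all leaves in $K$ meet one compact ball. By Zorn's lemma, $K$ contains a minimal nonempty closed convex saturated set $C$. By equidistance, the diameter of the ball serves as $R$.

*The set $C$ is affine.* For $x\in C$, let $T_x$ be the closed tangent cone of $C$, and let $N$ be a standard Gaussian vector in $E$. Started at $x$, the vector $(Z_t-x)/\sqrt t$ converges in law to $\sqrt2N$. Hence

$$\lim_{t\to0}P_t\big(\min(1,d_C^2/t)\big)(x)=\mathbb E\min\big(1,d_{T_x}(\sqrt2N)^2\big).$$

The left side is basic. The right side takes its least value exactly on the relative interior of $C$. So the relative boundary $\partial C$ is saturated. If it were nonempty, $d_{\partial C}$ would be basic and concave on $C$, and a positive superlevel set would contradict minimality. □

Let $W$ be the direction space of $C$. Write $x=c+y=(c,y)$ with $c\in C$ and $y\in W^\perp$, and split $\nabla=\nabla_c+\nabla_y$ accordingly. The function $r=\frac12|y|^2=\frac12d_C^2$ lies in $A$.

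**Lemma 5 (Dilations).** *Let $f,g\in A$.*

*(a) The maps $\delta_\lambda(c,y)=(c,\lambda y)$ preserve $\sim$, and the homogeneous Taylor components of $f$ in $y$ lie in $A$.*

*(b) For every $(c,y)$ and every $c_0\in C$, there is $(c',y')\sim(c,y)$ with $|c'-c_0|\le R$ and $|y'|=|y|$. In particular, $f$ is bounded on each tube $\{|y|\le\rho\}$.*

*(c) $A$ contains $\langle\nabla_cf,\nabla_cg\rangle$, $\langle\nabla_yf,\nabla_yg\rangle$ and*

$$D_*f=\langle b(c),\nabla_cf\rangle+\langle b'(c)y,\nabla_yf\rangle.$$

*Proof.* (a) Apply Lemma 3(a) to $r$, and differentiate $f\circ\delta_\lambda$ repeatedly at $\lambda=0$.

(b) Choose $c'\sim c$ within $R$ of $c_0$. Lifting gives $x'\sim(c,y)$ with $|x'-c'|\le|y|=d_C(x')$. So $c'$ is the projection of $x'$ onto $C$.

(c) For $\lambda\ne0$, the following functions are basic:

$$\Gamma(f\circ\delta_{1/\lambda},g\circ\delta_{1/\lambda})\circ\delta_\lambda=\langle\nabla_cf,\nabla_cg\rangle+\lambda^{-2}\langle\nabla_yf,\nabla_yg\rangle,$$

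$$\lambda\,\big(D(f\circ\delta_{1/\lambda})\big)\circ\delta_\lambda=\big\langle b(c+\lambda y),\,\lambda\nabla_cf+\nabla_yf\big\rangle.$$

Compare coefficients in the first identity, and differentiate the second at $\lambda=0$. □

### A.5 THE DROPPED FACTORS

Let $A_\circ$ consist of the functions in $A$ that depend only on $y$. It contains $r$. We will eventually show that $A=A_\circ$.

**Lemma 6 (Drift along the axis).** *We have $DA_\circ\subseteq A_\circ$. If $\Sigma=I$, then $A=A_\circ$.*

*Proof when $\Sigma=I$.* In both families,

$$\langle b(c+sw),w\rangle\to-\infty\quad\text{as }s\to+\infty,\text{ for every }w\ne0.\tag{5}$$

For uncoupled worlds this is immediate. For coupled worlds, a superlinear term dominates unless $w$ is supported on the linear factors. In that case the expression is $-s\sum_i\mu_iw_i^2+O(1)$.

The antisymmetric part $\Omega$ of $b'$ is constant. Put $q=\frac12D_*r=\frac12\langle b'(c)y,y\rangle\in A$. For $g\in A$, Lemma 5(c) shows that

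$$\Lambda g:=D_*g-\langle\nabla_yq,\nabla_yg\rangle=\langle b(c),\nabla_cg\rangle+\langle\Omega y,\nabla_yg\rangle$$

is basic. So are $|\nabla_cg|$ and $|y\wedge\nabla_yg|$, where $|y\wedge v|^2=|y|^2|v|^2-\langle y,v\rangle^2$. Antisymmetry gives $|\langle\Omega y,v\rangle|\le\|\Omega\|\,|y\wedge v|$.

Let $x=(c,y)$ be regular, let $f\in A$, and write $\nabla f(x)=w+v$ with $w\in W$ and $v\in W^\perp$. Put $x_s=(c+sw,y+sv)$. For $s$ outside a discrete set, Lemma 3(c) gives $g\in A$ with $\nabla g(x_s)=w+v$. By Lemma 5(b), choose $x'\sim x_s$ whose projection lies within $R$ of $c$. We have $\Lambda g(x_s)=\Lambda g(x')$ and $|(y+sv)\wedge v|=|y\wedge v|$. Therefore

$$|\langle b(c+sw),w\rangle|\le|w|\max_{|c'-c|\le R}|b(c')|+2\|\Omega\|\,|y\wedge v|.$$

The bound does not depend on $s$, so (5) forces $w=0$. Regular points are dense, hence $A=A_\circ$. Lemma 3(b) gives the other claim.

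*Proof when $\Sigma\ne I$.* Now $J=0$ and the drifts are non-oscillating. Let $f\in A_\circ$ and $g=Df=\sum_i\beta_i(z_i)\,\partial_if\in A$. Each $\partial_if$ is constant along $W$. So $g$ has at most $k$ monotone pieces on every line parallel to $W$.

Let $m=\dim W$, and let $Q_\ell$ be the product of a cube of side $\ell$ in $C$ with the ball $\{|y|\le\rho\}$. Since $g$ is bounded on tubes, integration along the directions of the cube gives

$$\int_{Q_\ell}|\nabla_cg|=O(\ell^{m-1}).$$

Suppose that $|\nabla_cg|\ge\epsilon>0$ on the ball of radius $\epsilon$ about some point $x$. This function is basic, so by lifting the same bound holds about every $x'\sim x$. For large fixed $\rho$, Lemma 5(b) places at least a constant times $\ell^m$ disjoint such balls in $Q_\ell$. This is a contradiction for large $\ell$. Hence $g\in A_\circ$. □

Let $E_{\rm lin}$ be the span of the $e_i$ over the linear factors.

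**Lemma 7 (The axis is spanned by factors).** *$W=\{z:z_S=0\}$ for a closed set $S$.*

*Proof.* By Lemma 6, $Dr=\langle b(c+y),y\rangle$ does not depend on $c$. Its linear term in $y$ shows that $b(c)$ is constant modulo $W$ on $C$. Thus $b'(c)W\subseteq W$. Its quadratic term shows that the trace of $b'(c)$ on $E/W$ is constant.

Fix $c^0\in C$ and put $m_i(c)=\beta_i'(c_i)-\beta_i'(c_i^0)$. The diagonal matrices $b'(c)-b'(c^0)=\operatorname{diag}(m_i(c))$ preserve $W$ and have trace zero on $E/W$.

Group the indices into classes $\gamma$ according to the function $m_i$ on $C$, and let $E_\gamma=\operatorname{span}(e_i:i\in\gamma)$. These are the joint eigenspaces of the diagonal matrices. Hence $W=\bigoplus_\gamma W_\gamma$ with $W_\gamma=W\cap E_\gamma$, and

$$\sum_\gamma(\dim E_\gamma-\dim W_\gamma)\,m_\gamma(c)=0.$$

Each $m_\gamma$ depends only on the $W_\gamma$-component of $c-c^0$, and vanishes when that component does. So for every class, either $W_\gamma=E_\gamma$ or $m_\gamma\equiv0$.

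All linear factors have $m_i\equiv0$. Conversely, a factor with $m_i\equiv0$ that varies on $C$ is linear. Therefore $W$ is the sum of some coordinate axes of nonlinear factors and a subspace $W_0\subseteq E_{\rm lin}$.

There are no links between linear factors, so the $E_{\rm lin}$-block of $b'(c)$ is $\operatorname{diag}(-\mu_i)$. This block preserves $W_0$ and has distinct entries. Thus $W_0$ is also spanned by coordinate vectors. Finally, $b'(c)W\subseteq W$ says that $S$ is closed. □

### A.6 THE FOLD IS FINITE

The map $z\mapsto z_S$ identifies $W^\perp$ isometrically with $(\mathbb R^S,\Sigma_S^{-1})$. Translate the coordinates so that $C=\{z_S=0\}$. This changes each $\beta_i$ only by a shift of its argument and an additive constant.

Let $\mathcal P$ be the algebra of polynomials in $A_\circ$, viewed as functions on $\mathbb R^S$. It is graded, is closed under $\Gamma$, and contains $r=\frac12|z_S|^2$.

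**Lemma 8 (Full rank).** *The gradients of $\mathcal P$ span $\mathbb R^S$ on a dense open set. The fibres of $\mathcal P$ through that set are finite.*

*Proof.* Assume $S\neq\emptyset$. Let $q$ be the maximal rank of the differentials of $\mathcal P$, attained on a dense open set $O$. For $x\in O$, let $\mathcal V_x$ be their common kernel. By the constant rank theorem, $\mathcal V_x$ is the tangent space of the fibre. Let $U$ be the span of all $\mathcal V_x$ with $x\in O$. We show that $U=0$.

Let $D_k$ be the homogeneous part of degree $k$ of the vector field $b_S$ at $0$. If $f\in\mathcal P$ is homogeneous of degree $m$, then $D_kf$ is the component of degree $m+k-1$ of $Df\in A_\circ$. By Lemma 5(a), each $D_k$ preserves $\mathcal P$.

*Nonlinear factors.* For $k\ge2$ we have $D_k=\sum_j a_{jk}z_j^k\partial_j$, where $a_{jk}$ is the $k$th Taylor coefficient of $\beta_j$. For either sign $\epsilon$, the trajectory of $\epsilon D_k$ from $z$ escapes to infinity at time

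$$T(z)=\Big[(k-1)\max_j\big(\epsilon a_{jk}z_j^{k-1}\big)_+\Big]^{-1}\in(0,\infty].$$

The function $r\in\mathcal P$ is proper. By the flow principle, $T$ is therefore constant on fibres.

If factor $i\in S$ is nonlinear, choose $k\ge2$ and $\epsilon$ with $\epsilon a_{ik}>0$. Near $e_i$, the time $T$ is a strictly monotone function of $z_i$ alone. Hence, for all $f_1,\dots,f_q\in\mathcal P$, the polynomial form $dz_i\wedge df_1\wedge\dots\wedge df_q$ vanishes on an open set, and so everywhere. Thus $dz_i$ annihilates every $\mathcal V_x$. We conclude that $U\subseteq E_{\rm lin}$.

*Linear factors.* Let $M=b_S'(0)$. The flow $e^{tM}$ of $D_1$ preserves $\mathcal P$, whose graded pieces are finite-dimensional. It therefore preserves $U$. Since $U\subseteq E_{\rm lin}$, the map $M$ acts on $U$ as $\operatorname{diag}(-\mu_i)$. The rates are distinct, so $U$ is spanned by coordinate vectors.

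Put $r_t=r\circ e^{tM}\in\mathcal P$, and let $x\in O$ and $u\in\mathcal V_x$. Differentiating $r_t$ along $u$ gives

$$\langle e^{tM}u,e^{tM}x\rangle=0.$$

Now let $v\perp U$. Near $x$, the function $\ell=\langle v,\cdot\rangle$ is constant along fibres, so it is a smooth function of $q$ elements of $\mathcal P$. By the chain rule, $\Gamma(\ell,r_t)=\langle e^{tM}\cdot,e^{tM}v\rangle$ is also constant along fibres near $x$. Hence $\langle e^{tM}u,e^{tM}v\rangle=0$.

Let $w$ be the orthogonal projection of $x$ onto $U$, and take $v=x-w$. Subtracting the two identities gives

$$0=\langle e^{tM}u,e^{tM}w\rangle=\sum_{e_i,e_j\in U}u_iw_j\langle e_i,e_j\rangle\,e^{-(\mu_i+\mu_j)t}\qquad\text{for all }t.$$

Suppose $U\ne0$, and let $e_i\in U$ have the smallest rate. The coefficient of $e^{-2\mu_it}$ gives $u_iw_i=0$. For a dense set of $x$ we have $w_i\ne0$, and $\mathcal V_x$ varies continuously on $O$. So $u_i=0$ on every $\mathcal V_x$, which contradicts $e_i\in U$.

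Thus $U=0$. Gram determinants lie in $\mathcal P$, so a fibre that meets $O$ lies in $O$ and is discrete. It is compact because $r\in\mathcal P$, and therefore finite. □

**Lemma 9 (Nothing is retained along the axis).** *$A=A_\circ$.*

*Proof.* By Lemma 6 we may assume that $\Sigma\ne I$, so $J=0$. We first show that $C$ is a single leaf.

On $C$, the orthogonal projection of $b$ onto $W$ is $\sum_{i\notin S}(\beta_i(c_i)+a_i)e_i$ for some constants $a_i$. This field maps $f|_C$ to $(D_*f)|_C$. By the flow principle, its forward flow $\phi_t$ maps leaves of $C$ into leaves.

For $i\notin S$, let $p_i$ be the largest zero of $\beta_i+a_i$, and let $p\in C$ have these coordinates. The orthant $\{c_i>p_i\text{ for all }i\notin S\}$ contains a closed ball $K\subset C$ of radius $R$. This ball meets every leaf of $C$, and $\phi_t\to p$ uniformly on it.

For some $\tau>0$, the backward flow $\phi_{-\tau}$ is defined on $K$. So $\phi_\tau$ induces a surjection on the set of leaves of $C$. It follows that $\phi_{m\tau}(K)$ meets every leaf of $C$, for every $m$. Leaves are closed, so they all contain $p$. Thus $C$ is one leaf, and we may take $R=0$.

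Now let $x=(c,y)$, where $y$ has a finite $\mathcal P$-fibre $\{y_1,\dots,y_k\}$. By Lemma 5(b), the sets $\{c':(c',y_j)\sim x\}$ cover $C$. Each is a common zero set of analytic functions, so one of them is all of $C$. On the corresponding slice $C+y_j$, we have $\nabla_cf=0$ for every $f\in A$. Since $|\nabla_cf|^2$ is basic, $\nabla_cf(x)=0$. Such points $x$ are dense by Lemma 8. □

### A.7 THE CLASSIFICATION (THEOREM 1)

*Proof of Theorem 1.* Each $\mathcal B_{S,G}$ is exact, because $Z_S$ is a diffusion whose transition kernel is $G$-equivariant. If $i$ and $j$ are tied in an uncoupled world, then $z_i+\alpha z_j$ follows its own Ornstein–Uhlenbeck equation for every $\alpha$. These encoders generate infinitely many exact σ-fields.

Now let $\mathcal B$ be exact in a world without ties. By Lemmas 7–9, $A$ is an algebra of functions on $\mathbb R^S$ whose gradients span $\mathbb R^S$ at regular points. Let $G$ be the group of isometries $\theta$ of $\mathbb R^S$ such that $f\circ\theta=f$ for all $f\in A$.

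*Regular leaves are orbits.* Let $x\sim x'$ be regular. Since $\Gamma(f,g)$ is basic, the rule $Q\nabla f(x)=\nabla f(x')$ defines a linear isometry. Lemma 3(a) gives $x+v\sim x'+Qv$ for all $v$. This is an element of $G$ taking $x$ to $x'$. The non-regular set is null and saturated, so by Lemma 2(a), $\mathcal B$ is the σ-field of $G$-invariant sets.

*Elements of $G$ are symmetries.* Let $\theta(z)=Qz+a$ lie in $G$. Both $f$ and $Df$ are $\theta$-invariant for every $f\in A$, and the gradients span on a dense set. Hence $b_S\circ\theta=Qb_S$. Differentiating twice gives

$$\beta_i''\big((\theta z)_i\big)\,Q_{ij}Q_{il}=\delta_{jl}\,Q_{ij}\,\beta_j''(z_j).$$

So the row of a nonlinear factor has exactly one nonzero entry, in the column of a nonlinear factor. The row of a linear factor vanishes in all such columns. Differentiating once shows that the $E_{\rm lin}$-block of $Q$ commutes with $\operatorname{diag}(\mu_i)$, so that block is diagonal.

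Thus $Q$ has one nonzero entry in each row and column. It is an isometry, so $Q\Sigma_SQ^\top=\Sigma_S$. Since $\Sigma_{ii}=1$, its nonzero entries are $\pm1$. □

### A.8 COORDINATE RECOVERY (THEOREM 2)

*Proof of Theorem 2.* (a) Write $\sigma(h)=\mathcal B_{S,G}$, where $S\neq\emptyset$. By continuity, $h$ is a $G$-invariant function of $z_S$. Outside a null set $N\subset\mathbb R^S$, its value determines the orbit. So each level set has finitely many points outside $N$. If $|S|\ge2$, the coarea formula gives $\int_{N^c}|\nabla h|=0$, and $h$ is constant.

Thus $S=\{i\}$, and $G$ is trivial or is generated by the reflection in a point $a$ about which $\beta_i$ is odd. Accordingly, $h=\tau(z_i)$ or $h=\tau(|z_i-a|)$, with $\tau$ locally Lipschitz and injective outside a null set $N'$.

The function $\tau$ is not constant on any interval. If it were not monotone, it would take a whole interval of values at least twice. This is impossible because $\tau(N')$ is null. Finally, $\tau(|z_i-a|)$ is bounded on one side by $\tau(0)$, so it is not Gaussian.

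(b) Write $\sigma(h_j)=\mathcal B_{S_j,G_j}$, where $S_j\ne\emptyset$. Suppose that $i\in S_j\cap S_l$ with $j\ne l$. Consider the event that $z_{S_j}$ lies in the $G_j$-orbit of the unit ball. On it, $|z_i|\le K$ for some $K$.

The event that $|(\theta z_{S_l})_i|>K$ for all $\theta\in G_l$ is open, nonempty and $G_l$-invariant. It is disjoint from the first event, contrary to the hypothesis. So the $n$ nonempty sets $S_j$ are disjoint, and each is a singleton. □

### A.9 STABILITY (THEOREM 3)

*Proof of Theorem 3.* Suppose not. Then there are encoders $h_m$ that violate the conclusion while $\mathcal X_{t_j}(h_m)\to0$ for every $j$. Let $E_m$ be conditional expectation given $h_m$. Pass to a subsequence along which $E_m\to K$ in the weak operator topology.

The set $\mathcal M=\{f\in L^2(\pi):\|E_mf-f\|\to0\}$ is a closed subspace. It contains the constants and is closed under absolute values. Hence $\mathcal M=L^2(\mathcal B)$ for some σ-field $\mathcal B$.

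Let $f$ be bounded and let $t=t_j$. The functions $E_mf$ are uniformly bounded and converge weakly to $Kf$. Since $P_t$ has a transition density, $P_tE_mf\to P_tKf$ pointwise, and hence in $L^2$. Pinsker's inequality gives

$$\|(I-E_m)P_tE_mf\|^2\le2\|f\|_\infty^2\,\mathcal X_t(h_m)\to0.$$

Therefore $P_tKf\in\mathcal M$. For $f\in\mathcal M$ we have $Kf=f$, so $\mathcal B$ is exact by Lemma 1.

Next, $Kf\in\mathcal M$ for every bounded $f$. If $\inf_j t_j=0$, this follows from strong continuity. In the reversible case it follows because $P_t$ is injective and commutes with the projection onto $\mathcal M$.

For $g\in\mathcal M$ we have $\langle Kf,g\rangle=\lim_m\langle f,E_mg\rangle=\langle f,g\rangle$ in $L^2(\pi)$. Thus $K=\mathbb E[\,\cdot\mid\mathcal B]$. Moreover $\|E_mf\|^2=\langle E_mf,f\rangle\to\|Kf\|^2$, so $E_m\to K$ strongly.

By Theorem 1, $\mathcal B=\mathcal B_{S,G}$ for some pair $(S,G)$. Since $\Phi$ is finite, $h_m$ satisfies the conclusion for large $m$, a contradiction. □
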